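# Exponential Orlicz Spaces: Invariant Projections and the Exponents 0, 1/2, 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study the growth in $p$ of the norm of a Fourier multiplier from $L_\infty$ to $L_p$ on a compact abelian group. If the symbol is integer-valued and this norm is at most $c_0\sqrt p$ for a single $p\ge2$, where $c_0>0$ is an absolute constant, then the symbol is a finite signed sum of indicators of cosets. Hence Cohen's idempotent theorem holds in the space $\exp L^m$ over an infinite compact abelian group exactly when $m>2$. If the norm is $o(p)$, then the symbol, integer-valued or not, is weakly almost periodic. Both orders are sharp.*

*As applications, the finite growth exponents of invariant projections on the circle are exactly $\{0\}\cup[1/2,\infty)$, and a multiplier on $\mathbb R^d$ with $L_p$ norms $o(p)$ agrees a.e. with a uniformly continuous function.*

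*Mathematics Subject Classification* (2020): 43A22, 42A45, 46E30, 43A46, 43A60.

## 1. INTRODUCTION.

Let $\Omega$ be a compact abelian group with Haar probability measure $\mathbf P$, and let $\Gamma$ be its dual group, written additively. Functions are complex-valued, and $|f|_p$ is the norm in $L_p(\Omega)$. For a continuous function $\psi:[2,\infty)\to(0,\infty)$ tending to infinity, the space $G(\psi)$ is defined, as in Ostrovsky's paper [17], by the norm
$$
\|f\|_{G(\psi)}=\sup_{p\ge2}|f|_p/\psi(p).
$$
The closure of $L_\infty$ in it is $G^0(\psi)$. For $\psi(p)=p^{1/m}\log^rp$ we write $G_{m,r}$. The space $G_m=G_{m,0}$ is the Orlicz space $\exp L^m$.

A bounded function $\sigma$ on $\Gamma$ defines an operator $T_\sigma$ on $L_2$ by $\widehat{T_\sigma f}=\sigma\hat f$. For $\sigma=1_E$ this is the projection $P_E$ onto the characters in $E$.

**Definition 1.** *For $2\le p<\infty$ put*
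$$
K(\sigma,p)=\sup\{|T_\sigma f|_p:\ |f|_\infty\le1\},\qquad M_p=\{\sigma:\ K(\sigma,p)<\infty\}.
$$

Thus $T_\sigma$ is bounded from $L_\infty$ to $G(\psi)$ if and only if $K(\sigma,p)\le C\psi(p)$. The quantity $K(\sigma,p)$ is nondecreasing in $p$ and invariant under translations of $\sigma$. It lies between $\|\sigma\|_\infty$ and the norm of $T_\sigma$ on $L_p$.

Fix an approximate identity $(\kappa_\iota)$ of nonnegative trigonometric polynomials with integral one. Convolution with $\kappa_\iota$ shows that $K(\sigma,p)$ is the supremum of $|\int g\,T_\sigma f\,d\mathbf P|$ over trigonometric polynomials with $|f|_\infty\le1$ and $|g|_q\le1$, where $q=p/(p-1)$. Hence $K(\cdot,p)$ is lower semicontinuous for pointwise convergence, and $M_p$ is a Banach space.

By Theorem 8 of [17], an operator with $|Tf|_p\le Cp^a|f|_p$ maps $G_m$ into $G_{m/(am+1)}$. It is remarked there that the known examples have $a=0$, $1/2$ or $1$, and the Fourier sums and the Hilbert transform are examined in detail. We ask whether there is a reason for this list. *Can the exponent of a projection $P_E$ lie strictly between $0$ and $1/2$? What is special about the exponent $1$?*

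The answer to the first question is no, although every exponent above $1/2$ occurs (Theorems 1 and 4). The value $1$ is the least exponent at which a symbol can fail to be weakly almost periodic (Theorem 2).

Recall that the *coset ring* of $\Gamma$ is the Boolean ring generated by the cosets of its subgroups. For $E$ in this ring, $P_E$ is convolution with a finite measure. A bounded function $\sigma$ is *weakly almost periodic* if its translates form a relatively weakly compact subset of $\ell_\infty(\Gamma)$. By Grothendieck's criterion [10], this holds if and only if
$$
\lim_i\lim_j\sigma(\gamma_i+\chi_j)=\lim_j\lim_i\sigma(\gamma_i+\chi_j)\tag{1}
$$
for all sequences for which both sides exist.

Our main tool is an algebra of limits of translations. An ultrafilter $u\in\beta\Gamma$ acts on $\ell_\infty(\Gamma)$ by
$$
(u\sigma)(\chi)=\lim_{\gamma\to u}\sigma(\chi+\gamma).
$$
Composition of these operators is the usual, generally noncommutative, product in $\beta\Gamma$. The principal ultrafilters give the translations $\tau_\gamma$, which are central. Let $u^*$ be the image of $u$ under $\gamma\mapsto-\gamma$. Then $(uv)^*=u^*v^*$, with the order of the factors *preserved*.

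**Definition 2.** *Let $\mathcal A=\ell_1(\beta\Gamma)$ be the semigroup algebra, with norm $\|\cdot\|_1$, and extend $*$ to it conjugate-linearly. An element $H\in\mathcal A$ is called real if $H^*=H$.*

The real elements form a closed real subalgebra. Every $A\in\mathcal A$ equals $H+iB$ with $H,B$ real and of norm at most $\|A\|_1$. We identify a trigonometric polynomial $\sum c_\gamma\gamma$ with $\sum c_\gamma\tau_\gamma$, so that real-valued polynomials are real elements. Let $\|A\|_{(p)}$ be the operator norm of $A$ on $M_p$. Lower semicontinuity gives $\|A\|_{(p)}\le\|A\|_1$.

*Remark 1.* Throughout, $\delta=(p-1)^{-1/2}$ and $\phi(z)=(2\pi)^{-1/2}e^{-z^2/2}$. The constants $C$ are absolute in Lemma 2 and in the proof of Theorem 1. Elsewhere they may depend on the objects fixed in the argument.

## 2. MAIN RESULTS.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. If $\sigma:\Gamma\to\mathbb Z$ is bounded and*
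$$
K(\sigma,p)\le c_0\sqrt p\tag{2}
$$
*for some $p\in[2,\infty)$, then $\sigma=\sum_{j=1}^L\pm1_{\gamma_j+\Lambda_j}$, where the $\Lambda_j$ are subgroups of $\Gamma$. One may take $L\le L(p)$, with $L(p)$ independent of $\Gamma$ and $\sigma$.*

*In particular, if $E$ is not in the coset ring, then $K(1_E,p)>c_0\sqrt p$ for every $p\ge2$.*

*Remark 2.* The idempotent theorem of Helson [11] and Cohen [6] reaches this conclusion when $\sigma=\hat\mu$ for a finite measure $\mu$. Green and Sanders [9] and Sanders [22] bound $L$ explicitly in terms of $\|\mu\|$. Since $K(\hat\mu,p)\le\|\mu\|$, Theorem 1 contains Cohen's theorem and the existence of such a bound, and its proof uses neither. Our $L(p)$ is not explicit.

For extensions in other directions, see [13] on almost idempotent measures, [5] on approximate norms, and [14] on $H^1$. The order $\sqrt p$ is classical as a lower bound for the larger norm of $P_E:L_2\to L_p$, for infinite $E\subset\mathbb Z$ [18]. Sidon sets show that it is sharp here (Theorem 3).

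*Remark 3.* Limits of translates were used for idempotent measures in [1], and the semigroup they form is studied in [13]. A related role of inverse semigroups appears in [2]. Lemma 1 below is a Gaussian refinement of Herz's multiplication of convolution kernels by coefficient functions [12]. Lemma 2 borrows from the theory of Hermitian elements of Banach algebras [4].

**Lemma 1.** *Let $\Phi$ be a Borel function on $\mathbb R^n$ with $|\Phi|\le1$, and expand the entire function*
$$
\widetilde\Phi(z)=\int_{\mathbb R^n}\Phi(w)\prod_j\phi(w_j-z_j)\,dw=\sum_kc_kz_1^{k_1}\cdots z_n^{k_n}.
$$
*For all real $H_1,\dots,H_n\in\mathcal A$,*
$$
\Big\|\sum_kc_kH_1^{k_1}\cdots H_n^{k_n}\Big\|_{(p)}\le\exp\Big(\frac{\delta^2}2\sum_j\|H_j\|_1^2\Big).\tag{3}
$$
*In particular, for every real $H$,*
$$
\|e^{iH}\|_{(p)}\le e^{\delta\|H\|_1}.\tag{4}
$$

**Proof.** a) First let $H_j=h_j$ be nonzero real trigonometric polynomials, and put $R_j=\|h_j\|_1$. If $h_j=\sum d_\gamma\gamma$ with all $d_\gamma\ne0$, define the vectors
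$$
\xi_j(x)=\Big(\sqrt{R_j/|d_\gamma|}\ \overline{d_\gamma}\,\gamma(x)\Big)_\gamma,\qquad
\eta_j(y)=\Big(\sqrt{|d_\gamma|/R_j}\ \gamma(y)\Big)_\gamma .
$$
For the underlying real Euclidean structure, $|\xi_j(x)|=R_j$, $|\eta_j(y)|=1$ and $\langle\xi_j(x),\eta_j(y)\rangle=h_j(y-x)$. Take independent standard Gaussian vectors $\zeta_j$ in these spaces, and put
$$
U(x)=\exp\sum_j\big(\langle\zeta_j,\xi_j(x)\rangle-R_j^2/2\big),\qquad
V(y)=\Phi\big((\langle\zeta_j,\eta_j(y)\rangle)_j\big).
$$
The density $U(x)$ shifts $\zeta_j$ by $\xi_j(x)$. Writing $\mathbf E$ for the Gaussian expectation and $F=\widetilde\Phi(h_1,\dots,h_n)$, we get
$$
\mathbf E\,U(x)V(y)=F(y-x),\qquad(\mathbf E\,U(x)^q)^{1/q}=\exp\Big(\frac{\delta^2}2\sum_jR_j^2\Big).
$$

If $\sigma$ has finite support, the kernel of $T_{F\sigma}$ is the kernel of $T_\sigma$ multiplied by $F(y-x)$. So for $|f|_\infty\le1$,
$$
\Big|\int g\,T_{F\sigma}f\,d\mathbf P\Big|=\Big|\mathbf E\int gU\,T_\sigma(Vf)\,d\mathbf P\Big|
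\le K(\sigma,p)\,(\mathbf E|gU|_q^q)^{1/q}.
$$
This is the required estimate. For general $\sigma$, apply it to $\sigma\hat\kappa_\iota$ and use lower semicontinuity.

b) Write $h\rightharpoonup H$ if $h\rho\to H\rho$ pointwise for every bounded $\rho$. Let $H=\sum d_lu_l$ be real and finitely supported. The polynomials $h=\sum\operatorname{Re}(d_l\gamma_l)$ satisfy $\|h\|_1\le\|H\|_1$, and $h\rightharpoonup H$ as $\gamma_l\to u_l$.

To make the powers converge as well, take $N$ copies $h^{(1)},\dots,h^{(N)}$ of this net. Pass to the limit in $h^{(N)}$ first and in $h^{(1)}$ last. Trigonometric polynomials commute and act continuously for pointwise convergence. Hence every product of $k$ distinct copies has the iterated limit $H^k$.

In the $k$-th power of $g=N^{-1}\sum_lh^{(l)}$, the proportion of terms with a repeated index is at most $k^2/N$. We can therefore bring any finite collection of the numbers $(g^k\rho)(\chi)$ arbitrarily close to $(H^k\rho)(\chi)$. So there is a net of real polynomials with $\|g\|_1\le\|H\|_1$ and $g^k\rightharpoonup H^k$ for all $k$.

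For finitely supported $H_j$, take such nets $g_j$. In $\sum c_kg_1^{k_1}\cdots g_n^{k_n}\sigma$, pass to the limit in the order $g_n,\dots,g_1$. The series is dominated, so a) and lower semicontinuity give (3). The general case follows by continuity in $\mathcal A$.

c) Apply (3) to $\Phi(w)=e^{isw}$ and $H_1=H/s$. This gives
$$
\|e^{iH}\|_{(p)}\le\exp\big(s^2/2+\delta^2\|H\|_1^2/(2s^2)\big).
$$
The choice $s^2=\delta\|H\|_1$ proves (4). ∎

**Lemma 2.** *For all $A,B\in\mathcal A$,*
$$
\|AB-BA\|_{(p)}\le C\delta\,\|A\|_1\|B\|_1 .
$$

**Proof.** It suffices to treat real elements $H,B$ of norm at most $1/2$. For $z=x+iy$ consider
$$
\Theta(z)=e^{zH}e^{iB}e^{-zH}e^{-iB}=e^{iyH}\exp\big(i\,e^{xH}Be^{-xH}\big)\,e^{-iyH}e^{-iB}.
$$
The element $e^{xH}Be^{-xH}$ is real. Hence (4) gives $\|\Theta(z)\|_{(p)}\le e^{3\delta}$ for $|z|\le1$.

Let $\omega$ be a functional on the algebra of operators on $M_p$ with $\|\omega\|=\omega(1)=1$. Since $\omega(\Theta(0))=1$, Carathéodory's inequality gives $|\omega(\Theta'(0))|\le2(e^{3\delta}-1)$. The Bohnenblust–Karlin theorem states that $\|T\|\le e\sup_\omega|\omega(T)|$ in every complex unital Banach algebra (see [4]). Therefore $\|\Theta'(0)\|_{(p)}\le C\delta$.

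On the other hand,
$$
\Theta'(0)=H-e^{iB}He^{-iB}=-\sum_{k\ge1}\frac{(i\operatorname{ad}B)^kH}{k!},
$$
and $\operatorname{ad}B=[B,\cdot]$ is a contraction for $\|\cdot\|_{(p)}$. Separating the first term, we obtain $\|\Theta'(0)\|_{(p)}\ge(3-e)\|[B,H]\|_{(p)}$. ∎

**Proof of Theorem 1.** Let $\sigma\ne0$ and $K=K(\sigma,p)$. Then $K\ge1$, so $\delta\le\delta K\le\sqrt2\,c_0$. We shall impose finitely many absolute smallness conditions on $c_0$.

a) *The ultrafilters commute.* For $u,v,w\in\beta\Gamma$, the function $(uv-vu)w\sigma$ is integer-valued. By Lemma 2 it is bounded by $C\delta K<1$, so it vanishes. Thus $\mathcal A$ acts commutatively on the closure $Z$ of $\mathcal A\sigma$ in $M_p$.

Write $A\equiv B$ if $A$ and $B$ agree on $Z$. By commutativity, $A\equiv0$ if and only if $A\sigma=0$.

For $A\in\mathcal A$, the elements $H_\theta=(e^{i\theta}A+e^{-i\theta}A^*)/2$ are real. Expanding the exponential gives
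$$
\frac1{2\pi}\int_0^{2\pi}e^{-i\theta}e^{iH_\theta}\,d\theta\equiv\sum_{k\ge0}\frac{(i/2)^{2k+1}}{k!\,(k+1)!}\,A(AA^*)^k.\tag{5}
$$
By (4), this operator has norm at most $e^{\delta\|A\|_1}$ on $Z$.

b) *For each $u\in\beta\Gamma$, the element $Q_u=(uu^*)^2$ satisfies*
$$
Q_u^2\equiv Q_u,\qquad uQ_u\equiv u.\tag{6}
$$

The element $b=(uu^*+u^*u)/2$ is real, $\|b\|_1\le1$, and $b\equiv uu^*$. On $M_p$, the resolvent $(z-b)^{-1}$ has norm at most $(|z|-1)^{-1}$ for $|z|>1$. By (4) and the Laplace transform, it has norm at most $(|\operatorname{Im}z|-\delta)^{-1}$ for $|\operatorname{Im}z|>\delta$.

If $\delta\le0.05$, the spectrum of $b$ therefore lies inside the rectangle $|\operatorname{Re}z|\le1.1$, $|\operatorname{Im}z|\le0.1$. On its boundary the resolvent is bounded by $20$, and $|z-z^3|<0.9$. For $X=b-b^3$, Cauchy's formula gives
$$
\|X^k\|_{(p)}\le C\,(0.9)^k,\qquad k\ge0 .
$$

The functions $X^k\sigma$ are integer-valued, so there is a least $k$ with $X^k\sigma=0$. Suppose $k\ge2$, and put $\rho=X^{k-2}\sigma$. Then $K(\rho,p)\le CK$, $\|X\rho\|_\infty\ge1$, and
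$$
e^{itX}\rho=\rho+itX\rho .
$$
By (4), $t\le C(1+e^{2\delta t})K$ for $t>0$. For $t=1/\delta$ this contradicts the smallness of $\delta K$. Hence $b^3\equiv b$, which gives the first relation in (6).

Put $w=u(1-b^2)$. Then $\|w\|_1\le2$ and $ww^*\equiv0$. For $A=w/\delta$, the right side of (5) is $iw/(2\delta)$. So $\|w\sigma\|_\infty\le2e^2\delta K<1$, and integrality gives $w\equiv0$. This proves (6).

c) *There are only finitely many idempotents.* Let $\mathcal Q$ be the set of idempotent operators on $Z$ induced by ultrafilters $v$ with $v\equiv v^*$. It contains all the $Q_u$ and is closed under products. Each member is induced by a real element of norm at most one, namely $(v+v^*)/2$.

Suppose that $\pi_1,\dots,\pi_n$ are nonzero idempotents on $Z$, that $\pi_j\pi_l=0$ for $j\ne l$, and that each is a difference of two members of $\mathcal Q$. Represent them by real elements of norm at most $2$. Each $\pi_j\sigma$ is nonzero and integer-valued, so we can choose $\gamma_j$ and signs $\varepsilon_j$ with $\varepsilon_j(\pi_j\sigma)(\gamma_j)\ge1$. For $A=\sum_j\varepsilon_j\tau_{\gamma_j}\pi_j$ we have
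$$
\|A\|_1\le2n,\qquad A(AA^*)\equiv A,\qquad(A\sigma)(0)\ge n.
$$
The right side of (5) is now $iJ_1(1)A$, where the Bessel value $J_1(1)$ exceeds $2/5$. Hence $n\le\frac52e^{2\delta n}K$. This is false for $n=\lceil1/\delta\rceil$, so no such family has that many members.

Order $\mathcal Q$ by putting $Q\le Q'$ if $QQ'=Q$. The successive differences in a chain form a family of the kind just considered. So chains have bounded length, and $\mathcal Q$ has a least element.

If $\mathcal Q$ were infinite, we could choose a maximal $Q$ among the elements that have infinitely many elements above them. Every element greater than $Q$ lies above or equals an immediate successor of $Q$, and each such successor has finitely many elements above it. So $Q$ has infinitely many immediate successors $Q_j$. They satisfy $Q_jQ_l=Q$ for $j\ne l$. The differences $Q_j-Q$ then form a forbidden family. Thus $\mathcal Q$ is finite.

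d) *Decomposition into cosets.* Call a nonzero integer-valued function $\rho$ *elementary* if its support is a finite union of cosets of its group of periods. Equivalently, the set $\{\tau_\gamma\rho:\rho(\gamma)\ne0\}$ is finite. We show that $\sigma$ is a finite sum of elementary functions.

Expanding $\prod_{Q\in\mathcal Q}(Q+(1-Q))\sigma$, we write $\sigma$ as a finite sum of integer-valued functions $\rho\in Z$ such that $Q\rho\in\{0,\rho\}$ for all $Q\in\mathcal Q$. Fix one such $\rho\ne0$, and give $Y=\{u\rho:u\in\beta\Gamma\}$ the topology of pointwise convergence.

The map $u\mapsto u\rho$ is a continuous surjection between compact Hausdorff spaces, hence a quotient map. Since $v(u\rho)=u(v\rho)$, each $v\in\beta\Gamma$ acts continuously on $Y$. If $u\rho\ne0$, then (6) forces $Q_u\rho=\rho$. In that case $u$ is a homeomorphism of $Y$, with inverse $u^*uu^*$. So $\rho$ can be moved to any nonzero point of $Y$ by a homeomorphism.

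We use Namioka's theorem [16]: a separately continuous real function on a product $Y\times Y'$ of compact Hausdorff spaces is jointly continuous at all points of $Y_1\times Y'$, for some dense set $Y_1\subset Y$. Apply it to $(y,v)\mapsto(vy)(0)$ on $Y\times\beta\Gamma$. By compactness of $\beta\Gamma$, every $y\in Y_1$ has a neighbourhood on which $\|y'-y\|_\infty<1$. Such a point is isolated, because the functions are integer-valued.

The open set $Y\setminus\{0\}$ meets $Y_1$, so all its points are isolated. The closed set $\{y\in Y:y(0)\ne0\}$ is therefore finite, and $\rho$ is elementary. This proves the representation of $\sigma$.

e) *Uniformity of $L$.* Suppose that functions $\sigma_n$ on groups $\Gamma_n$ satisfy (2) with the same $p$, and that $\sigma_n$ needs at least $n$ cosets. Let $\Gamma=\prod\Gamma_n$, with the discrete topology, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

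Call a function on $\Gamma$ *internal* if it has the form $\lim_{\mathcal U}\rho_n(\gamma_n)$ with uniformly bounded integer-valued $\rho_n$. Translations and pointwise operations with integer values preserve this class. Put $\sigma(\gamma)=\lim_{\mathcal U}\sigma_n(\gamma_n)$. By Fubini's theorem and lower semicontinuity, $\sigma$ satisfies (2).

By d), $\sigma=\rho_1+\dots+\rho_k$ with elementary $\rho_j$. Take $k$ minimal, and let $\Lambda_j$ be the group of periods of $\rho_j$. No two of these groups are commensurable, since otherwise two terms could be merged. So the relation $[\Lambda_j:\Lambda_j\cap\Lambda_l]<\infty$ is a partial order on them. Let $\Lambda_1$ be minimal. Then each other $\Lambda_j$ has infinite image in $\Gamma/\Lambda_1$. For $\lambda_j\in\Lambda_j$,
$$
g:=\prod_{j\ge2}(1-\tau_{\lambda_j})\,\sigma=\prod_{j\ge2}(1-\tau_{\lambda_j})\,\rho_1=\rho_1+r,
$$
where $r$ is a signed sum of translates of $\rho_1$ by the nonempty subsums of the $\lambda_j$.

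Choosing the $\lambda_j$ successively, we can make the support of $r$ avoid any given finite union of cosets of $\Lambda_1$. We thus obtain internal functions $g=\rho_1+r$ and $g'=\rho_1+r'$ with $\rho_1,r,r'$ disjointly supported. Then $\rho_1=g\,1_{\{g'\ne0\}}$ is internal. Subtracting it and repeating, we find that every $\rho_j=\lim_{\mathcal U}\rho_{j,n}$ is internal.

Let $N_j$ be the cardinality of $\{\tau_\gamma\rho_j:\rho_j(\gamma)\ne0\}$. By Łoś's theorem, for $\mathcal U$-almost all $n$ we have $\sigma_n=\sum_j\rho_{j,n}$, and the corresponding set for $\rho_{j,n}$ has $N_j$ members. These $\sigma_n$ need at most $\sum_jN_j\sup_n\|\rho_{j,n}\|_\infty$ cosets, a contradiction. ∎

The next result requires no integrality.

**Theorem 2.** *Let $\sigma\in\ell_\infty(\Gamma)$ satisfy $K(\sigma,p)=O(p^N)$ for some $N$, and*
$$
\liminf_{p\to\infty}K(\sigma,p)/p=0.\tag{7}
$$
*Then $\sigma$ is weakly almost periodic. In particular, this holds if $K(\sigma,p)=o(p)$, and so whenever $T_\sigma$ is bounded from $L_\infty$ to $G_m$ for some $m>1$.*

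*Remark 4.* For Fourier–Stieltjes transforms the conclusion is classical (see [13]). The symbol $-i\operatorname{sgn}n$ of the Hilbert transform violates (1), and it has $K(\sigma,p)\le Cp$ by M. Riesz's theorem. So the order in (7) and the restriction $m>1$ are sharp.

**Proof.** Write $K(p)=K(\sigma,p)$. Fix real $H,B\in\mathcal A$ of norm at most one, and fix $\rho\in\mathcal A\sigma$. Then $K(\rho,p)\le CK(p)$.

a) Consider the entire function
$$
d(s,t)=(e^{isH}e^{iB}e^{itH}\rho)(0).
$$
Inequality (4), with $p=2+|s|^2+|t|^2$, gives
$$
|d(s,t)|\le C(1+|s|+|t|)^{2N}e^{|\operatorname{Im}s|+|\operatorname{Im}t|}.
$$
By the Paley–Wiener–Schwartz theorem, $d(s,t)=D(e^{isx+ity})$ for a compactly supported distribution $D$ on $\mathbb R^2$. Comparing power series, we get
$$
D\big(f(x)g(y)\big)=\big(f(H)e^{iB}g(H)\rho\big)(0)\tag{8}
$$
for all entire $f,g$. In b) and c) we show that $D$ is supported on the diagonal.

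b) Put $\alpha_0=1$ and
$$
\alpha_k(z)=\int_{\{w_1+\dots+w_j>0,\ 1\le j\le k\}}\ \prod_{l=1}^k\phi(w_l-z)\,dw .
$$
These functions are entire. For real $z$, $\alpha_k(z)$ is the probability that a Gaussian random walk with drift $z$ stays positive for $k$ steps.

The difference $\alpha_{k-1}-\alpha_k$ is the same integral over a subset of $\{w_1+\dots+w_k\le0\}$. Since $|\phi(w-x-iy)|=e^{y^2/2}\phi(w-x)$, we have
$$
|(\alpha_{k-1}-\alpha_k)(x+iy)|\le e^{k(y^2-x^2)/2},\qquad x>0 .
$$
So $\alpha_k$ converges locally uniformly in the sector $|y|<x$ to a holomorphic function $\alpha$. A walk with positive drift stays positive forever with positive probability, so $\alpha>0$ on $(0,\infty)$.

c) Fix $\lambda\in\mathbb R$ and $n\ge2$. Take real variables in the order $y_0,x_1,y_1,\dots,x_n,y_n$. Put $S_k=\sum_{j\le k}(x_j-\lambda)$, with $S_0=0$, and
$$
\Phi=\sum_{k=0}^ne^{iy_k}\,1_{\{S_k>S_j\text{ for all }j\ne k\}}.
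$$
The sets here are disjoint, so $|\Phi|\le1$. The $k$-th indicator is a function of $x_1,\dots,x_k$ times a function of $x_{k+1},\dots,x_n$, and Gaussian smoothing preserves this factorization. When all $x_j$ equal $x$, the two smoothed factors are $\alpha_k(x-\lambda)$ and $\alpha_{n-k}(\lambda-x)$.

Apply Lemma 1 with $H$ in place of every $x_j$ and $B$ in place of every $y_j$. For $p\ge n$ it gives
$$
\Big\|\sum_{k=0}^n\alpha_k(H-\lambda)\,e^{iB}\,\alpha_{n-k}(\lambda-H)\Big\|_{(p)}\le e^3 .\tag{9}
$$
Put $W_n(x,y)=\sum_{k=0}^n\alpha_k(x-\lambda)\alpha_{n-k}(\lambda-y)$. From (4), (8) and (9), for real $s,t$,
$$
|D(W_ne^{isx+ity})|\le CK(n+s^2+t^2).
$$

Let $\varphi$ be smooth and compactly supported in the quadrant $\{x>\lambda>y\}$. Express $\varphi$ by Fourier inversion, and split the integral at $s^2+t^2=n$. The polynomial growth of $K$ gives
$$
|D(W_n\varphi)|\le C(K(2n)+1).
$$
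By b), $W_n/n\to\alpha(x-\lambda)\alpha(\lambda-y)$ with all derivatives on compact subsets of the quadrant. By (7) and monotonicity, $\liminf K(2n)/n=0$. Therefore
$$
D\big(\alpha(x-\lambda)\alpha(\lambda-y)\varphi\big)=0 .
$$
The factor multiplying $\varphi$ is smooth and positive, so $D$ vanishes on the quadrant. Varying $\lambda$ covers $\{x>y\}$, and replacing $H$ by $-H$ covers $\{x<y\}$.

d) The distribution $D$ has finite order and is supported on the diagonal. Hence $(x-y)^jD=0$ for large $j$, and $d(t,-t)=D(e^{it(x-y)})$ is a polynomial. By (4), $|d(t,-t)|\le CK(t^2)$ for $t\ge2$. So (7) shows that its degree is at most one.

Differentiating twice gives $([H,[H,e^{iB}]]\rho)(0)=0$. Replace $B$ by $sB$, differentiate at $s=0$, and replace $\rho$ by its translates. It follows that $[H,[H,B]]$ lies in the closed two-sided ideal
$$
\mathcal J=\{A\in\mathcal A:\ A\rho=0\text{ for all }\rho\in\mathcal A\sigma\}.
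$$
By symmetry, so does $[B,[H,B]]$.

e) Modulo $\mathcal J$, the element $X=[H,B]$ commutes with $H$ and $B$. Hence
$$
e^{-stX}=e^{isH}e^{itB}e^{-isH}e^{-itB}\pmod{\mathcal J}.
$$
For real $x$, use this with $st=-x$ and $|s|=|t|=|x|^{1/2}$. Since $X$ is itself real, (4) also applies to $e^{iyX}$. For the entire function $f(z)=(e^{zX}\sigma)(\chi)$ we obtain
$$
|f(x+iy)|\le CK(2+|x|+y^2).
$$
So $f$ is a polynomial, and by (7) it is constant. Thus $[H,B]\sigma=0$ for all real $H,B$. By linearity, $uv\sigma=vu\sigma$ for all $u,v\in\beta\Gamma$, which implies (1). ∎

## 3. APPLICATIONS TO PROJECTIONS IN EXPONENTIAL ORLICZ SPACES.

**Theorem 3.** *Let $\Omega$ be an infinite compact abelian group. The following are equivalent.*

(A) $\liminf_{p\to\infty}\psi(p)/\sqrt p=0$.

(B) *If $P_E$ is bounded from $L_\infty$ to $G(\psi)$, then $E$ belongs to the coset ring.*

(C) *If $P_E$ is bounded on $G(\psi)$, then $E$ belongs to the coset ring.*

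(D) *Every complemented translation-invariant closed subspace of $G^0(\psi)$ is the closed span of a set of characters belonging to the coset ring.*

**Proof.** Theorem 1 gives (A) ⇒ (B), and (B) ⇒ (C) is immediate.

For bounded $f$, the polynomials $\kappa_\iota*f$ converge to $f$ boundedly and in every $L_p$, $p<\infty$. Since $\psi\to\infty$, they converge in $G(\psi)$. Thus trigonometric polynomials are dense in $G^0(\psi)$, and translations act continuously on it. A closed invariant subspace is therefore the closed span of the set $E$ of characters that it contains. If it is complemented, averaging a projection over translations, as in [20], shows that $P_E$ is bounded on $G^0(\psi)$. So (B) ⇒ (D).

If (A) fails, then $\sqrt p\le C\psi(p)$ for all $p\ge2$. Take an infinite Sidon set $E\subset\Gamma$. By [19, §5.7],
$$
|P_Ef|_p\le C\sqrt p\,|f|_2,\qquad|P_Ef|_2\le C|P_Ef|_1 .
$$
The first inequality makes $P_E$ bounded on $G(\psi)$ and on $G^0(\psi)$. If $1_E=\hat\mu$ for a finite measure $\mu$, the second gives $|\kappa_\iota*\mu|_2\le C\|\mu\|$, and then $E$ is finite. So $E$ is not in the coset ring, and both (C) and (D) fail. ∎

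For example, the idempotent theorem holds in $G_{m,r}$ exactly when $m>2$, or $m=2$ and $r<0$. By duality, if $P_E$ is bounded from $L\log^aL$ to $L_1$ for some $0<a<1/2$, then $E$ belongs to the coset ring.

We now return to the exponents of [17]. Put
$$
a(E)=\inf\{a\ge0:\ \|P_E\|_{L_p\to L_p}=O(p^a)\text{ as }p\to\infty\}.
$$

**Theorem 4.** (A) *If $a(E)<1/2$, then $E$ belongs to the coset ring and $a(E)=0$.*

(B) *For every $a\in[1/2,\infty)$ there is $E\subset\mathbb Z$ such that, for all large $p$,*
$$
C^{-1}(p/\log p)^a\le K(1_E,p)\le\|P_E\|_{L_p\to L_p}\le Cp^a .
$$
*In particular, $a(E)=a$.*

*Remark 5.* Sets with fractional moment growth are known from Blei's work [3]. We include (B) to complete the list of exponents, with a short construction of the type used in [18].

**Proof.** Part (A) follows from Theorem 1.

For (B), put $k_j=\lfloor j^{1/(2a)}\rfloor$. Let $n_j$ be the least positive integer that satisfies no relation
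$$
rn_j=\sum_{l<j}c_ln_l,\qquad r,c_l\in\mathbb Z,\quad1\le r\le k_j,\quad\sum|c_l|\le2k_j .
$$
At most $k_j(2j-1)^{2k_j}$ values are excluded, so $n_j\le(2j)^{3k_j}$. The $n_j$ are distinct. Let $E=\{n_j\}$.

In the set $\{n_j:j\ge k^{2a}\}$, a sum of $k$ elements determines its terms up to order. So a polynomial $g$ with spectrum in this set satisfies $|g|_{2k}^{2k}=|g^k|_2^2\le k!\,|g|_2^{2k}$. Applying the Cauchy–Schwarz inequality to the remaining frequencies, we get
$$
|P_Ef|_{2k}\le(\sqrt k+k^a)|f|_2\le2k^a|f|_2 .
$$
This proves the upper bound. With $k=2$ and Hölder's inequality, it also gives $|P_Ef|_2\le C|P_Ef|_1$.

Put $M=(2j)^{3k_j}$, and let $F$ be the Fejér kernel with $\hat F(n)=(1-|n|/(2M))_+$. If $p\ge\log2M$, then $|F|_q\le(2M)^{1/p}\le e$. By duality,
$$
\sqrt j/2\le|P_EF|_2\le C|P_EF|_1\le CK(1_E,p).
$$
For large $p$ we may take $j=\lfloor(\varepsilon p/\log p)^{2a}\rfloor$ with a small $\varepsilon=\varepsilon(a)>0$. This proves the lower bound. ∎

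## 4. APPLICATIONS TO FOURIER SERIES AND INTEGRALS.

The uniform bound in Theorem 1 gives information about Fourier sums over arbitrary finite sets of frequencies.

**Corollary 1.** *For every $p\ge2$ there is $N(p)$ such that $K(1_E,p)>c_0\sqrt p$ for every finite $E\subset\mathbb Z$ with more than $N(p)$ elements.*

**Proof.** If (2) holds for $1_E$, then Theorem 1 gives $|\sum_{n\in E}e^{inx}|_1\le L(p)$. By Cohen's estimate in Littlewood's problem [6], the left side tends to infinity with the cardinality of $E$. ∎

Theorem 2 restricts the sets whose exponent is smaller than that of the Hilbert transform.

**Corollary 2.** *If $E\subset\mathbb Z$ and $K(1_E,p)=o(p)$, in particular if $a(E)<1$, then $E$ differs from a periodic set by a set of upper Banach density zero.*

**Proof.** The sequence $1_E$ is weakly almost periodic. By Eberlein's decomposition [8], $1_E=\sigma_0+\sigma_1$, where $\sigma_0$ is almost periodic and the averages of $|\sigma_1|$ over intervals tend to zero uniformly as their lengths grow. The almost periodic sequence $|\sigma_0^2-\sigma_0|$ then has mean zero, so it vanishes. An almost periodic sequence with values in $\{0,1\}$ is periodic. ∎

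We conclude with the Euclidean case.

**Theorem 5.** *Let $\sigma\in L_\infty(\mathbb R^d)$ be a Fourier multiplier of $L_p(\mathbb R^d)$ for all $2\le p<\infty$, with norms $A(p)=o(p)$ as $p\to\infty$. Then $\sigma$ agrees almost everywhere with a uniformly continuous function.*

*Remark 6.* For a single $p\ne2$, Lebedev and Olevskii [15] proved that a set whose indicator is an $L_p$ multiplier is open up to a null set. Under the growth condition of Theorem 5, the set or its complement must be null. The Hilbert transform shows again that $o(p)$ cannot be replaced by $O(p)$.

**Proof.** Let $(\phi_n)$ be a Gaussian approximate identity on $\mathbb R^d$. The functions $\sigma*\phi_n$ are uniformly continuous and have multiplier norms at most $A(p)$. By de Leeuw's theorem [7], [21], a bounded continuous multiplier of $L_p(\mathbb R^d)$ is a multiplier of $L_p$ on the Bohr compactification, with no larger norm.

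Let $\Gamma$ be $\mathbb R^d$ with the discrete topology, and let $\sigma^\sharp$ be the pointwise limit of $\sigma*\phi_n$ along a free ultrafilter. Then $\sigma^\sharp=\sigma$ almost everywhere, and $K(\sigma^\sharp,p)\le A(p)$. By Theorem 2, the translates of $\sigma^\sharp$ are relatively weakly compact in $\ell_\infty(\Gamma)$. They lie in the closed subspace of Lebesgue measurable functions. Passing to equivalence classes, we see that the translates of $\sigma$ are relatively weakly compact in $L_\infty(\mathbb R^d)$.

By Krein's theorem, their closed convex hull is weakly compact. It is therefore weak-star closed, so it contains every $\sigma*\phi_n$, and the weak and weak-star topologies agree on it. Hence $\sigma*\phi_n\to\sigma$ weakly. The bounded uniformly continuous functions form a weakly closed subspace of $L_\infty(\mathbb R^d)$, so $\sigma$ belongs to it. ∎
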